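# The Value of Adaptability with Integer Variables: Undecidable for Two Plans, Computable in the Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the finite adaptability hierarchy of Bertsimas and Caramanis, in which a decision-maker facing an uncertain linear problem prepares $k$ contingency plans and makes no first-stage decision. For every fixed $k\ge2$, we show that with unbounded integer variables and an uncertain constraint matrix, it is undecidable whether $k$ plans improve on the robust solution. This holds for two uncertain parameters in a square, on problems of fixed size that $k+1$ known plans solve optimally. With continuous variables, the same construction makes $k$-adaptability complete for the existential theory of the reals on polygons, and NP-hard on a triangle. We then give two algorithms for mixed integer problems with rational data. One decides the $k$-plan problem when there is a single uncertain parameter, so the dimension in our undecidability result is the smallest possible. The other decides, over any polytope, whether some finite number of plans meets a given cost. Hence the limit of the hierarchy, when finite, can be computed to any accuracy, although no level $k\ge2$ can.

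## 1 Introduction

Finite adaptability, introduced by Bertsimas and Caramanis [4],[5], is now a standard way to add recourse to a robust optimization problem. It connects two extremes. With one plan, we have the robust formulation. With a plan for every realization of the uncertainty, we have re-optimization. In between, the decision-maker prepares $k$ plans and later uses one that is feasible. A main attraction of the proposal is that the plans may have integer components.

The paper [4] proves that the case $k=2$ is NP-hard, and offers several tools against it: a bilinear formulation, a mixed integer formulation of a special case, certificates that $k$ plans cannot achieve a given improvement, and an algorithm that splits the uncertainty set by a hyperplane with a prescribed normal. That algorithm needs only a solver for the robust problem, so it also applies to integer variables. We ask how far such tools can be extended. In particular, can the optimal two plans be computed at all?

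Later work gives positive answers under restrictions. Hanasusanto, Kuhn and Wiesemann [8] treat binary plans, and Kurtz [12] bounds the number of plans needed when the integer variables are bounded. For continuous variables, Kedad-Sidhoum, Medvedev and Meunier [10] give polynomial algorithms for $k\le3$ under right hand side uncertainty with a bounded number of extreme points. Cardinal, Goaoc and Wajsbrot [7] do so when $k$ and all dimensions are fixed.

The closest negative results are those of Poss, Kurtz, Goerigk and Henke [17]. They prove undecidability, and hardness for the existential theory of the reals ($\exists\mathbb R$), for robust problems whose uncertainty set depends on the decision. For fixed $k$ and an ordinary polyhedral uncertainty set, we know of no earlier lower bound beyond NP-hardness.

### Contributions and Paper Outline

Section 2 gives the setup. In Section 3 we show that covering a polygon with the regions of two plans can force many variables to be multiplied by the same unknown numbers. Integer programs with quadratic constraints are known to be undecidable [9]. The difficulty here is that the plans share no variables, and interact only through a planar set. Section 4 gives an example in which two real plans close the whole gap between the robust and re-optimization values, while two rational plans gain nothing.

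Section 5 contains the lower bounds, for every fixed $k\ge2$ and matrix uncertainty. With unbounded integer variables, $k$-adaptability on a square is undecidable (Proposition 2). Thus no system of checkable certificates, of any length, can always prove that $k$ plans are useless. With continuous variables, the problem is $\exists\mathbb R$-complete on polygons and NP-hard on a triangle (Proposition 3).

Section 6 shows where undecidability stops. For mixed integer problems over any polytope, we can decide whether *some* finite number of plans meets a given cost (Proposition 4). For a given $k$, we can decide whether a partition by hyperplanes with a prescribed normal does so, which settles the case of one uncertain parameter (Proposition 5). Both algorithms rest on a lemma about convex sets without integer points. We claim no bound on their running time.

## 2 The Basic Setup

Let $\mathcal P\subset\mathbb R^d$ be a polytope, and let $A(\omega)$ and $b(\omega)$ be affine in $\omega\in\mathcal P$. All data are rational. A *plan* is a point $x\in\mathbb Z^{n_1}\times\mathbb R^{n_2}$. Its cost is $c'x$, and its *region* is the closed convex set

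$$Q(x)=\{\omega\in\mathcal P: A(\omega)x\ge b(\omega)\}.$$

Following [4], we define

$$\mathrm{Adapt}_k=\inf\Big\{\max_{j\le k}c'x_j:\ Q(x_1)\cup\dots\cup Q(x_k)=\mathcal P\Big\},$$

$$\mathrm{Robust}=\mathrm{Adapt}_1,\qquad \mathrm{ReOpt}=\sup_{\omega\in\mathcal P}\ \inf\{c'x:\omega\in Q(x)\}.$$

The decision problem $\mathrm{Cover}(k,v)$ asks whether the regions of $k$ plans of cost at most $v$ can cover $\mathcal P$.

The *Continuity Assumption* of [4] requires, for every $\omega\in\mathcal P$ and $\varepsilon>0$, a plan that is $\varepsilon$-optimal for $\omega$ and whose region is a neighborhood of $\omega$ in $\mathcal P$. By compactness, it implies that $\mathrm{Adapt}_\infty:=\lim_k\mathrm{Adapt}_k$ equals $\mathrm{ReOpt}$. (The counterexamples to convergence in [10] use first-stage variables, which are absent here.)

Our reductions pass through the following problem.

**Definition 1** *A $p$-parameter system asks for $r\in[1/3,2/3]^p$ and a vector $y\ge0$ such that*

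$$By\ge f,\qquad y_a=r_i\,y_b\quad\text{for all }(a,b,i)\in E,$$

*where $B$ and $f$ are rational and $E$ is a given list. In the continuous case, $r$ and $y$ are real. In the integer case, $r$ is rational and $y$ is integral.*

We may also use parameters in $[0,1]$. Indeed, $y_a=ry_b$ is equivalent to $y_a+y_b=r'\cdot3y_b$ with $r'=(1+r)/3$, and we can introduce new variables for $y_a+y_b$ and $3y_b$. Constants can be represented by variables fixed through linear equations.

## 3 A Geometric View of Multiplication

In this section we turn a parametric system into an adaptability problem. One plan cuts $p$ corners off a polygon, and the direction of the $i$th cut determines $r_i$. A second plan must cover all these corners. At one end of the $i$th cut, its constraints give $y_a\le r_iy_b$. At the other end, they give the reverse inequality.

**Proposition 1** *Fix $k\ge2$. From a $p$-parameter system we can construct, in polynomial time, a problem with matrix uncertainty such that:*

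*(1) $\mathcal P$ is a triangle if $p=1$, a square if $p=2$, and a $2p$-gon otherwise. All variables are integer in the integer case, and continuous in the continuous case.*

*(2) The Continuity Assumption holds, $\mathrm{Robust}=\mathrm{Adapt}_{k-1}=1$, and $\mathrm{Adapt}_{k+1}=\mathrm{ReOpt}=0$.*

*(3) If the system has a solution, then $k$ plans of cost $0$ cover $\mathcal P$. Otherwise $\mathrm{Adapt}_k=1$.*

### 3.1 The Corners

For $p=1$, take a triangle and mark one vertex $O_1$. For $p\ge2$, take a convex $2p$-gon and mark every second vertex, obtaining $O_1,\dots,O_p$. We use the unit square for $p=2$, and the vertices $(j,j^2)$, $1\le j\le2p$, for $p\ge3$. The pattern of two plans serving alternate corners of a square also appears in [10, Example 3], for a different purpose.

Let $U_i$ and $V_i$ be the neighbors of $O_i$. Let the affine functions $\alpha_i,\beta_i,\gamma_i$ be the barycentric coordinates with respect to $O_i,U_i,V_i$. We use two consequences of convexity.

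* On $\mathcal P$ we have $\beta_i,\gamma_i\ge0$. There, $\gamma_i$ vanishes exactly on the edge $O_iU_i$, and $\beta_i$ exactly on the edge $O_iV_i$.
* We have $\alpha_i\le0$ at every vertex other than $O_i$. Since $\mathcal P\cap\{\alpha_i>0\}$ lies in the triangle $O_iU_iV_i$, at most one $\alpha_i$ is positive at any point of $\mathcal P$.

For $r\in[1/3,2/3]$, define the corner

$$T_i(r)=\{\omega\in\mathcal P:\ r\beta_i+(1-r)\gamma_i\le\alpha_i\}.$$

This is a triangle with vertices $O_i$, $U_i(r)$ and $V_i(r)$. The last two have barycentric coordinates proportional to $(r,1,0)$ and $(1-r,0,1)$. They lie in the interiors of the edges $O_iU_i$ and $O_iV_i$.

For $\kappa>0$, let

$$W_i(\kappa)=\{\omega\in\mathcal P:\alpha_i\ge\kappa\max(\beta_i,\gamma_i)\}.$$

On this polygon $\alpha_i>0$, because $\alpha_i+\beta_i+\gamma_i=1$. Note that $T_i(r)\subseteq W_i(1/3)$. Set $Z_0=\operatorname{conv}\bigcup_iW_i(3/5)$.

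**Lemma 1** *(1) Each set $T_i(1/3)\cap T_j(2/3)$ lies in the interior of $Z_0$ relative to $\mathcal P$.*

*(2) There is no $r\in[1/3,2/3]$ with $T_1(r)\subseteq Z_0$.*

PROOF. At a point of $T_i(1/3)\cap T_j(2/3)$, both $\alpha_i$ and $\alpha_j$ are positive, so $i=j$. The two defining inequalities give $\alpha_i\ge\frac23\max(\beta_i,\gamma_i)$. As $\alpha_i>0$, the inequality defining $W_i(3/5)$ is strict. This proves (1).

The edges $O_1U_1$ and $O_1V_1$ are faces of $\mathcal P$, and they miss $W_j(3/5)$ for $j\ne1$. On these edges, therefore, $Z_0$ coincides with $W_1(3/5)$. Thus $U_1(r)\in Z_0$ requires $r\ge3/5$, and $V_1(r)\in Z_0$ requires $1-r\ge3/5$. These are incompatible. □

To occupy $k-2$ further plans, we place strips near an unmarked vertex. Let $\ell$ be a rational affine function that vanishes at $U_1$ and is positive on the rest of $\mathcal P$. No $W_i(1/3)$ contains $U_1$, so we can scale $\ell$ to be at least $3k$ on all of them. Then $\ell\ge3k$ on $Z_0$ and on every $T_i(r)$. Define

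$$Z_j=\{\omega\in\mathcal P:\ 3j-3\le\ell\le3j+1\},\qquad 1\le j\le k-2.$$

### 3.2 The Reduction

The variables are $x_0$, an *outer* block $(q,q_1,\dots,q_p)$, an *inner* block $(z,y,M)$, and $w_0,\dots,w_{k-2}$. All are nonnegative. We minimize $x_0$ subject to

$$x_0+q+z+\sum_jw_j\ge1\tag{3.1}$$

and three groups of constraints. The outer constraints are, for $1\le i\le p$,

$$q\le3q_i\le2q,\qquad q_i\beta_i(\omega)+(q-q_i)\gamma_i(\omega)\ge q\alpha_i(\omega),\qquad q\,(\ell(\omega)-3k+6)\ge0.$$

The inner constraints are

$$z\le1,\qquad By\ge zf,\qquad z\,(\ell(\omega)-3k)\ge0,$$

and, for every $(a,b,i)\in E$,

$$y_b\,\alpha_i(\omega)-y_a\,\beta_i(\omega)+M\gamma_i(\omega)\ge0,\tag{3.2}$$

$$y_b\,\alpha_i(\omega)+M\beta_i(\omega)-(y_b-y_a)\,\gamma_i(\omega)\ge0.\tag{3.3}$$

Finally, for $0\le j\le k-2$, we impose $w_jh(\omega)\ge0$ for each inequality $h\ge0$ in a description of $Z_j$.

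Every constraint is linear in the variables, with coefficients affine in $\omega$. Each group holds on all of $\mathcal P$ when its variables are zero. In particular, $x_0=1$ alone is a robust plan of cost $1$.

PROOF OF PROPOSITION 1. Part (1) and the polynomial size are clear from the construction.

By (3.1), a plan of cost less than $1$ with a nonempty region has at least one of the following types. If it has several, we assign it one of them.

* *Type $j$:* $w_j>0$. The region lies in $Z_j$.
* *Inner:* $z>0$. The region lies in $\{\ell\ge3k\}$.
* *Outer:* $q>0$. With $r_i=q_i/q\in[1/3,2/3]$, the region lies in

$$R(r)=\{\omega\in\mathcal P:\ \ell\ge3k-6,\ \ r_i\beta_i+(1-r_i)\gamma_i\ge\alpha_i\ \text{ for all }i\}.$$

Conversely, each $Z_j$ and each $R(r)$ is the region of a plan of cost $0$. In the integer case this requires $r$ to be rational, and we take $q$ to be a common denominator.

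*A cover by $k+1$ plans.* Take $Z_0,\dots,Z_{k-2}$, $R(1/3,\dots,1/3)$ and $R(2/3,\dots,2/3)$. We show that every $\omega\in\mathcal P$ is interior to one of these sets, relative to $\mathcal P$.

If $k\ge3$ and $\ell(\omega)\le3k-6$, then $\omega$ is interior to a strip. Otherwise $\ell\ge3k-6$ holds near $\omega$ in $\mathcal P$. If $\omega$ is then outside $\bigcup_iT_i(1/3)$ or outside $\bigcup_iT_i(2/3)$, it is interior to the corresponding outer region. In the remaining case it is interior to $Z_0$, by Lemma 1. Since costs are nonnegative, this proves the Continuity Assumption and $\mathrm{Adapt}_{k+1}=\mathrm{ReOpt}=0$.

*From a solution to $k$ plans.* Let $(r,y)$ solve the system. The strips $Z_1,\dots,Z_{k-2}$ and the region $R(r)$ cover everything outside the corners $T_j(r_j)$. Consider the inner plan with this $y$, with $z=1$, and with $M$ a large integer.

Among the $3p$ vertices of the corners, only $O_i$ and $U_i(r_i)$ have $\gamma_i=0$. At these two points the left side of (3.2) equals $y_b$ and $0$, respectively. At the other vertices it is positive for large $M$. The same argument, with $\beta_i$ and $V_i(r_i)$, applies to (3.3). The region of this plan is convex, so it contains all the corners.

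*From $k$ plans to a solution.* Suppose that at most $k$ plans of cost less than $1$ cover $\mathcal P$. Choose points $\zeta_j\in\mathcal P$ with $\ell(\zeta_j)=3j-1$, for $1\le j\le k-1$. For $j\le k-2$, only a plan of type $j$ can cover $\zeta_j$. Only an outer plan can cover $\zeta_{k-1}$; let $r$ be its vector of ratios.

These $k-1$ distinct plans miss every point of $T_i(r_i)$ off the segment $U_i(r_i)V_i(r_i)$. Hence a $k$th plan is necessary, which completes the proof of (2). Its region is closed, so it contains every $T_i(r_i)$.

No strip and no outer region contains $O_1$, and Lemma 1 excludes type $0$. The last plan is therefore inner. Evaluating (3.2) at $U_i(r_i)$ gives $r_iy_b\ge y_a$. Evaluating (3.3) at $V_i(r_i)$ gives $y_a\ge r_iy_b$. Thus $(r,y/z)$ solves the system. In the integer case, $r$ is rational and $z=1$. □

## 4 An Example

Let $k=2$, and consider the continuous one-parameter system

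$$y_1=1,\qquad y_2=ry_1,\qquad y_3=ry_2,\qquad 5y_3=1.$$

Its only solution has $r=1/\sqrt5$. Take the triangle with $O_1=(0,0)$, $U_1=(1,0)$ and $V_1=(0,1)$. By Proposition 1, the robust value is $1$. The value falls to $0$ when we split the triangle along the line

$$\tfrac1{\sqrt5}\,\omega_1+\big(1-\tfrac1{\sqrt5}\big)\,\omega_2=1-\omega_1-\omega_2.$$

The proof also shows that every covering pair of cost less than $1$ contains a plan with $q_1/q=1/\sqrt5$. Thus two rational plans give no improvement at all.

A feasible mixed integer linear program with rational data has a rational solution. Consequently, no such program describes the covering pairs of this problem, even with auxiliary variables. The exact formulation of [4, Proposition 6] has no rational counterpart for matrix uncertainty.

## 5 Matrix Uncertainty and Complexity

We first consider integer variables. We use the negative solution of Hilbert's tenth problem [15]: there is an integer polynomial $F(e,a)$ for which it is undecidable, given $e\in\mathbb N$, whether $F(e,a)=0$ has a solution $a$ in nonnegative integers.

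**Proposition 2** *For every fixed $k\ge2$, it is undecidable whether $\mathrm{Adapt}_k<\mathrm{Robust}$ for problems with unbounded integer variables, matrix uncertainty, and $\mathcal P=[0,1]^2$. This holds for a family of problems that satisfy Proposition 1(2), have $\mathrm{Adapt}_k\in\{0,1\}$, and differ only in one coefficient of one deterministic equation.*

PROOF. By introducing variables for monomials, we can write $F=0$ as a system of linear equations in nonnegative integers $a_1,\dots,a_\nu$ and their products $g_{ij}=a_ia_j$. The input appears only in the equation $a_1=e$.

We must express all these products with two parameters. We use the familiar device of packing numbers into the digits of one integer. Treat the $g_{ij}$ as independent nonnegative integers, add integers $s,t\ge1$, and impose, for all $i$ and $j$,

$$a_i\le s-1,\qquad g_{ij}\le s-1,\qquad t=1+\sum_{i=1}^\nu a_is^{2i},\qquad ta_j=a_j+\sum_{i=1}^\nu g_{ij}s^{2i}.\tag{5.1}$$

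If $g_{ij}=a_ia_j$, then (5.1) can be satisfied with any large $s$. Conversely, (5.1) gives

$$\sum_ia_ia_j\,s^{2i}=\sum_ig_{ij}\,s^{2i}.$$

All the coefficients lie in $[0,s^2)$, so $g_{ij}=a_ia_j$.

Each nonlinear term in (5.1) arises by repeated multiplication by $s$ or by $t$. Introduce parameters $r_1,r_2\in[0,1]$ with $1=r_1s$ and $1=r_2t$. A product $y'=sy$ then becomes $y=r_1y'$, and $y'=ty$ becomes $y=r_2y'$. With one variable for each intermediate product, we obtain an integer two-parameter system. Proposition 1 completes the proof. □

Multiplication by a single integer parameter would not suffice for this encoding, since the resulting theory is decidable; see [14].

The covers by $k$ integer plans can be enumerated and checked. Proposition 2 therefore has three consequences for its family of problems.

* No algorithm approximates $\mathrm{Adapt}_k$ with error less than half of $\mathrm{Robust}-\mathrm{ReOpt}$.
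* No sound and complete system of algorithmically checkable certificates exists for the statement $\mathrm{Adapt}_k=\mathrm{Robust}$. Otherwise we could search for a cover and a certificate in parallel. Thus the necessary conditions of [4, Section 3.2] have no complete effective analogue for integer variables.
* When $k$ plans suffice, no computable function of $e$ bounds the entries they need. In contrast, the $k+1$ plans of Section 3.2 have entries at most $3$.

Both unbounded variables and matrix uncertainty are needed. With explicit bounds on the integer variables, $\mathrm{Cover}(k,v)$ is a sentence in the decidable theory of the reals. With a constant matrix, eliminating $\omega$ turns it into finitely many mixed integer linear programs.

We now turn to continuous variables. Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities.

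**Proposition 3** *For every fixed $k\ge2$, with continuous variables and matrix uncertainty, $\mathrm{Cover}(k,v)$ is*

*(1) $\exists\mathbb R$-complete when $\mathcal P$ is a polygon;*

*(2) NP-hard when $\mathcal P$ is a triangle.*

PROOF. Membership in (1) is the bilinear formulation of [4, Proposition 1]. By the minimax theorem, $x_1,\dots,x_k$ cover $\mathcal P$ exactly when, for each choice of rows $i_1,\dots,i_k$, some convex combination of the slacks $(A(\omega)x_j-b(\omega))_{i_j}$ is nonnegative at all vertices of $\mathcal P$. For fixed $k$, this is an existential formula of polynomial size.

For hardness, we use the following result of [1]. It is $\exists\mathbb R$-complete to decide whether equations of the forms $a_i=1$, $a_i+a_j=a_l$ and $a_ia_j=1$ have a common solution in $[1/2,2]^p$. Introduce $r_i\in[0,1]$ with $a_i=r_i\cdot2$, and write $a_ia_j=1$ as $1/2=r_ia_j$. This is a continuous $p$-parameter system, and Proposition 1 applies.

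For (2), we need continuous one-parameter systems to be NP-hard. This is essentially known [16],[6], and we include a version of the argument of Matsui [16]. Take $u\in[0,1]^\nu$ and impose

$$r=\sum_i4^{-i}u_i,\qquad ru_j=\sum_i4^{-i}g_{ij},\qquad g_{jj}=u_j,$$

$$\max(0,u_i+u_j-1)\le g_{ij}\le\min(u_i,u_j)\qquad(i\ne j).$$

Every binary $u$ extends to a solution, with $g_{ij}=u_iu_j$.

Conversely, suppose that $j$ is the first index with $\delta=\min(u_j,1-u_j)>0$. We have $\sum_i4^{-i}(g_{ij}-u_iu_j)=0$. For $i\ne j$, the interval allowed for $g_{ij}$ contains $u_iu_j$ and has length $\min(u_i,1-u_i,\delta)$. So the terms with $i<j$ vanish, and those with $i>j$ total at most $4^{-j}\delta/3$ in absolute value. The term with $i=j$ is at least $4^{-j}\delta/2$, a contradiction.

Thus $u$ is binary. Adding the linear equation of a Partition instance and applying Proposition 1 proves (2). □

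For $k=2$, the two regions in (2) can be taken to be the two sides of a line. Hence the efficient search of [4, Lemma 4] becomes NP-hard once the normal of the hyperplane is free, even in the plane. Part (2) also shows that the polynomial algorithms of [10] do not extend to matrix uncertainty unless P = NP.

## 6 Exact Algorithms

In this section the plans are arbitrary mixed integer vectors. A cover, if it exists, can be found by enumeration. We need a second search that stops when there is none.

We call a set *definable* if it is described by a first-order formula over the reals with rational coefficients. We use three published results.

* **Tarski–Seidenberg** (see [3]). Quantifiers can be eliminated effectively from such formulas. Moreover, a sentence with parameters in a field $K\subseteq\mathbb R$ has the same truth value over $\mathbb R$ as over the real numbers algebraic over $K$.
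* **Flatness** (see [2]). There is a constant $\phi(n)$ such that every convex body in $\mathbb R^n$ without integer points satisfies $\max u'x-\min u'x\le\phi(n)$ for some nonzero $u\in\mathbb Z^n$.
* **Khachiyan–Porkolab** [11]. Given a formula for a convex definable set, one can decide whether the set contains an integer point.

Flatness extends to any convex set $Y$ with nonempty interior and no integer points. To see this, fix a closed ball in $Y$. Only finitely many integer directions give the ball width at most $\phi(n)$. If each of them gave $Y$ a larger width, the convex hull of the ball and finitely many points of $Y$ would contradict the theorem.

### 6.1 Algebraic Witnesses

For a set $Y$ of pairs $(\xi,x)$, write $Y_\xi=\{x:(\xi,x)\in Y\}$.

**Lemma 2** *Let $S\subseteq\mathbb R^s$ and $Y^1,\dots,Y^J\subseteq\mathbb R^s\times\mathbb R^n$ be definable, with $Y^j_\xi$ convex for all $\xi\in S$. If there is $\xi\in S$ such that none of the sets $Y^j_\xi$ contains an integer point, then there is such a $\xi$ with algebraic coordinates.*

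PROOF. Suppose that the given $\xi$ is not algebraic, and let $\tau\in\mathbb R^\rho$ be a transcendence basis of $\mathbb Q(\xi)$. We use two facts.

(a) A definable set containing $\tau$ contains a neighborhood of $\tau$. Indeed, no nonzero rational polynomial vanishes at $\tau$.

(b) Every real number algebraic over $\mathbb Q(\tau)$ is the value at $\tau$ of a definable analytic function on a rational open box around $\tau$. Indeed, it is a simple root of its minimal polynomial, so the implicit function theorem applies.

Thus $\xi=\psi(\tau)$ for a definable map $\psi$ from such a box into $S$. By Tarski–Seidenberg, $\psi$ takes algebraic points to algebraic points.

Call $\sigma\in\mathbb R^\rho$ *$D$-generic* if no nonzero rational polynomial of degree at most $D$ vanishes at $\sigma$. Algebraic $D$-generic points are dense. To see this, let $N=(D+1)^\rho$ and $\theta=2^{1/N}$, and consider

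$$\big(\theta,\ \theta^{D+1},\ \dots,\ \theta^{(D+1)^{\rho-1}}\big).$$

At this point, the monomials of degree at most $D$ are distinct powers of $\theta$ with exponents below $N$. These are linearly independent over $\mathbb Q$. So the point and all its rational translates are $D$-generic.

It now suffices to prove the following claim, and apply it to the finitely many families $Y^j_{\psi(\sigma)}$, taken to be empty outside the box.

*Claim. Let $Y\subseteq\mathbb R^\rho\times\mathbb R^n$ be definable, with every $Y_\sigma$ convex and $Y_\tau\cap\mathbb Z^n=\emptyset$. There are $D$ and a neighborhood $\mathcal N$ of $\tau$ such that $Y_\sigma\cap\mathbb Z^n=\emptyset$ for all $D$-generic $\sigma\in\mathcal N$.*

We use induction on $n$. For $n=0$ the claim follows from (a).

Let $n\ge1$. A proper rational affine subspace $H$ either has no integer points, or has a rational affine parametrization that identifies them with $\mathbb Z^{\dim H}$. So, by induction, the claim holds for the family $Y_\sigma\cap H$. It is therefore enough to find $D$, $\mathcal N$, and finitely many such subspaces that contain all integer points of $Y_\sigma$ for all $D$-generic $\sigma\in\mathcal N$.

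Suppose first that $Y_\tau$ has nonempty interior. We slice as in Lenstra's algorithm [13]. By flatness, there are a nonzero $u\in\mathbb Z^n$ and an integer $L$ with $|u'x|\le L$ on $Y_\tau$. By (a), this also holds on $Y_\sigma$ for all $\sigma$ near $\tau$. The hyperplanes $u'x=j$, for integers $|j|\le L$, are the required subspaces.

Suppose next that $Y_\tau$ has empty interior. It then lies in a hyperplane, which need not be rational. By Tarski–Seidenberg, we can choose the coefficients of this hyperplane to be algebraic over $\mathbb Q(\tau)$. By (a) and (b), there are analytic functions $h$ and $h_0$ on an open ball $\mathcal N$ around $\tau$ such that $h(\tau)\ne0$ and

$$Y_\sigma\subseteq\{x:h(\sigma)'x=h_0(\sigma)\}\qquad\text{for all }\sigma\in\mathcal N.$$

Let $D$ bound the degrees in a quantifier-free description of $Y$. Take a $D$-generic $\sigma\in\mathcal N$ and an integer point $x\in Y_\sigma$. After we substitute $x$, each polynomial in the description is either identically zero or nonzero at $\sigma$. Hence $x\in Y_{\tilde\sigma}$ for all $\tilde\sigma$ near $\sigma$.

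The analytic function $h(\cdot)'x-h_0(\cdot)$ therefore vanishes on an open subset of $\mathcal N$, and so on all of $\mathcal N$. In particular, $h(\tau)'x=h_0(\tau)$. Thus all the integer points under consideration, for all such $\sigma$, lie in one hyperplane. If there are any, their affine hull is a proper rational affine subspace, as required. □

### 6.2 The Limit of the Hierarchy

Even if every point of $\mathcal P$ has a plan of cost at most $v$, finitely many such plans need not cover $\mathcal P$. We therefore test plans on short curves. A *germ* is a polynomial curve

$$g(\varepsilon)=\omega_0+\varepsilon\omega_1+\dots+\varepsilon^d\omega_d$$

that lies in $\mathcal P$ for all small $\varepsilon>0$. A plan $x$ *serves* $g$ if $g(\varepsilon)\in Q(x)$ for all small $\varepsilon>0$. The next lemma is the polyhedral form of a standard compactness argument in real algebraic geometry.

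**Lemma 3** *A set $\mathcal X$ of plans has a finite subset covering $\mathcal P$ if and only if every germ is served by a plan in $\mathcal X$.*

PROOF. An affine function has constant sign along a germ for small $\varepsilon>0$. So each region eventually contains the germ or eventually misses it. In a finite cover, some plan must serve it.

Now suppose that there is no finite cover. The sets $\mathcal P\setminus Q(x)$, $x\in\mathcal X$, then have the finite intersection property, and belong to an ultrafilter $\mathcal U$ on $\mathcal P$. Let $\omega_0$ be its limit.

For $j=1,\dots,d$, let $\pi_j(\omega)$ be the component of $\omega-\omega_0$ orthogonal to $\omega_1,\dots,\omega_{j-1}$. If $\pi_j=0$ on a set in $\mathcal U$, put $\omega_j=\dots=\omega_d=0$ and stop. Otherwise let $\omega_j$ be the limit of $\pi_j/\|\pi_j\|$ along $\mathcal U$. The nonzero vectors among $\omega_1,\dots,\omega_d$ are orthonormal. Let $g$ be the resulting curve.

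We claim that every affine function $h(\omega)=h(\omega_0)+a'(\omega-\omega_0)$ has, on a set in $\mathcal U$, the sign that $h(g(\varepsilon))$ has for small $\varepsilon>0$. This is clear if $h(\omega_0)\ne0$. Otherwise, let $j\ge1$ be the first index with $a'\omega_j\ne0$. Then $h=a'\pi_j$, which has the sign of $a'\omega_j$ on a set in $\mathcal U$. If there is no such index, then $h$ vanishes along $g$. It also vanishes on a set in $\mathcal U$, because $\omega-\omega_0$ lies in the span of $\omega_1,\dots,\omega_d$ on such a set.

Applying the claim to the inequalities of $\mathcal P$ shows that $g$ is a germ. For $x\in\mathcal X$, the set $\mathcal P\setminus Q(x)$ is the finite union of the sets on which a single constraint fails. One of these belongs to $\mathcal U$. By the claim, $x$ does not serve $g$. □

**Proposition 4** *For mixed integer problems with rational data over any polytope:*

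*(1) Given a rational $v$, it is decidable whether $\mathrm{Cover}(k,v)$ holds for some finite $k$. If it does, a cover can be computed.*

*(2) If $\mathrm{Adapt}_\infty$ is finite, it can be computed to any prescribed accuracy. If the Continuity Assumption also holds, the same is true of $\mathrm{ReOpt}$.*

PROOF. We run two searches in parallel. The first enumerates finite lists of integer parts of plans. For each list, it uses quantifier elimination to decide whether continuous parts can be added to give a cover of cost at most $v$. If so, it finds algebraic ones. This search stops exactly when a finite cover exists.

For a germ $g$, consider the real vectors $x$ with $c'x\le v$ that serve $g$, ignoring integrality. They form a convex set. Let $Y_g$ be its projection onto the first $n_1$ coordinates. The set of germs and the family $Y_g$ are definable in the coefficients of $g$. A plan of cost at most $v$ serves $g$ if and only if $Y_g$ contains an integer point.

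The second search enumerates germs with algebraic coefficients. For each of them $Y_g$ is itself definable, so the algorithm of [11] applies. The search stops when it finds a $Y_g$ without integer points. By Lemmas 2 and 3, this happens exactly when no finite cover exists. This proves (1).

For (2), fix a rational $\varepsilon>0$. Enumerate rationals $v$ until the answer in (1) is no at $v$ and yes at $v+\varepsilon$. Such a $v$ exists, and it satisfies $v\le\mathrm{Adapt}_\infty\le v+\varepsilon$. □

Thus we can compute a sufficient number of plans whenever one exists. By Proposition 2, we cannot compute the smallest such number, even when it is known to be two or three.

### 6.3 Parallel Hyperplanes

Let $h$ be a rational affine function with $h(\mathcal P)=[0,1]$. Call an interval $[s,t]\subseteq[0,1]$ with $s<t$ *good* if some plan of cost at most $v$ is feasible on the whole slab $\{\omega\in\mathcal P:s\le h(\omega)\le t\}$. A partition into at most $k$ such slabs achieves cost $v$ exactly when at most $k$ good intervals cover $[0,1]$.

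**Proposition 5** *For mixed integer problems with rational data, given $h$, $k$ and $v$, it is decidable whether at most $k$ good intervals cover $[0,1]$. In particular, $\mathrm{Cover}(k,v)$ is decidable when $\mathcal P$ is a segment.*

PROOF. We consider the *sides* $t^-$, for $0<t\le1$, and $t^+$, for $0\le t<1$. They are ordered by position, with $t^-<t^+$. An interval $[s,t]$ contains the sides from $s^+$ to $t^-$. Finitely many closed intervals cover $[0,1]$ exactly when they contain every side.

An *obstruction* is a sequence of sides $e_0\le\dots\le e_k$ such that no good interval contains two consecutive terms. An obstruction rules out a cover by $k$ intervals, since one of them would contain two terms, and hence two consecutive terms.

Conversely, suppose that there is no such cover. We build an obstruction greedily, starting with $e_0=0^+$. We maintain the following invariant: for each side $e<e_j$, the sides up to $e$ can be covered by at most $j$ good intervals.

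Let $j<k$, and let $\mathcal B$ be the set of sides $e\ge e_j$ that share no good interval with $e_j$. If $e\ge e_j$ is not in $\mathcal B$, some good interval $[s,t]$ contains both $e_j$ and $e$. Either $s=0$ or $s^-<e_j$. So at most $j+1$ good intervals cover the sides up to $e$. It follows that $1^-\in\mathcal B$.

Let $t$ be the infimum of the positions of the sides in $\mathcal B$. If $t^-\notin\mathcal B$, then $t<1$ and $t^+\in\mathcal B$. Indeed, a good interval containing $e_j$ and $t^+$ would extend beyond $t$, contrary to the choice of $t$. Thus $\mathcal B$ has a least element, which we take as $e_{j+1}$. This preserves the invariant, and after $k$ steps we have an obstruction.

Now fix the superscripts of $e_0,\dots,e_k$, and let $\xi$ be their vector of positions. The ordering conditions on $\xi$ are definable. For $j<k$, consider the real vectors of cost at most $v$ that are feasible on the slab of some interval containing $e_j$ and $e_{j+1}$. They form a convex set, because the intersection of two such intervals is again one. Let $Y^j_\xi$ be its projection onto the integer coordinates.

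These families are definable, and the sides form an obstruction exactly when no $Y^j_\xi$ contains an integer point. By Lemma 2, if an obstruction exists, then one exists with algebraic positions. We can enumerate these candidates and test them by [11]. In parallel, we enumerate the integer parts of at most $k$ plans, and use quantifier elimination to look for continuous parts and intervals that give a cover. Exactly one of the two searches stops.

Finally, when $\mathcal P$ is a segment, every nonempty region is a closed interval, and single points can be dropped from a finite cover. So the question above is $\mathrm{Cover}(k,v)$. □

Propositions 2 and 5 together determine the threshold. For every $k\ge2$, the $k$-plan problem with integer variables is decidable for one uncertain parameter and undecidable for two.
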